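\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\vx}{{\bm x}}
\newcommand{\QM}{\textup{($L_1$-$L_2$-QM)}}
\newcommand{\QMI}{\textup{($L_1$-$L_2$-QM-Ineq)}}

\title{Cauchy--Schwarz Suffices for the NP-hardness of the Continuous Relaxation of Sparse PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Li and Xia used the Motzkin--Straus theorem to show that it is NP-hard to maximize a quadratic form over the intersection of an $L_1$ ball and an $L_2$ sphere, the usual continuous relaxation of Sparse Principal Component Analysis (SPCA). This paper gives a proof without the Motzkin--Straus theorem, using only a termwise comparison and the Cauchy--Schwarz inequality. The same lines cover the variant in which the sphere is replaced by a ball.
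\end{abstract}

\section{Introduction}
\label{sec:intro}

Given a symmetric matrix $\bm{A}\in\mathbb{R}^{n\times n}$ and a radius $R>0$, we study the problem
\begin{equation}
    (L_1\text{-}L_2\text{-QM})\ \max_{\vx \in \mathbb{R}^n} \vx^\top \bm{A} \vx \quad \text{s.t.} \quad \|\vx\|_1 \le 1, \;\; \|\vx\|_2 = R.
\end{equation}
This model, due to Jolliffe et al.\ \cite{jolliffe}, serves as a continuous substitute for
\begin{equation}
    (\text{SPCA})\ \max_{\vx \in \mathbb{R}^n} \vx^\top \bm{A} \vx \quad \text{s.t.} \quad \|\vx\|_0 \le k, \;\; \|\vx\|_2 = 1,
\end{equation}
where $\|\vx\|_0$ is the size of the support $\{i : x_i\neq 0\}$. The link between them is the Cauchy--Schwarz inequality
\begin{equation}
\label{CS}
    \|\vx\|_1^2 \le \|\vx\|_0\,\|\vx\|_2^2 ,
\end{equation}
by which \QM{} with $R=1/\sqrt{k}$ is, up to scaling, a relaxation of (SPCA). Filling in the sphere gives a second relaxation:
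\begin{equation}
    (L_1\text{-}L_2\text{-QM-Ineq})\ \max_{\vx \in \mathbb{R}^n} \vx^\top \bm{A} \vx \quad \text{s.t.} \quad \|\vx\|_1 \le 1, \;\; \|\vx\|_2 \le R.
\end{equation}

Magdon-Ismail \cite{magdon} gave a reduction from the clique problem to (SPCA). Hsia \cite{hsia} established the NP-hardness of quadratic optimization over the $L_1$ ball, which is the case $R\ge1$ of \QMI. The NP-hardness of \QM{} is asserted in passing by Dey et al.\ \cite{dey}. It was proved by Li and Xia \cite{lixia}, together with that of \QMI{} in the regime $1/\sqrt n<R<1$, and theirs is the only earlier proof known to us. They take the adjacency matrix of a graph, pass to nonnegative vectors, and rescale to the standard simplex. The decisive step, that a graph with no $k$-clique has a smaller optimal value, is then supplied by the Motzkin--Straus theorem \cite{motzkin}. That theorem expresses the clique number as the optimal value of a quadratic program over the simplex, so it already contains an NP-hardness result.

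Is such a tool necessary? We show that it is not, because the $L_2$ constraint can count the vertices of the clique. With ones on the diagonal of the adjacency matrix, the objective can reach $1$ only at a vector supported on a clique, and \eqref{CS} forces this support to have at least $k$ elements. Thus the inequality that motivates the relaxation also proves it hard. No sign restriction or rescaling is needed, and neither is the shifting of weight between vertices by which the Motzkin--Straus theorem is proved.

The ingredients have precedents. From \cite{lixia} we keep the reduction from the clique problem, the radius $1/\sqrt k$, the uniform vector on a clique, and the comparison with $\|\vx\|_1^2$, which is used there only as an upper bound. The closest idea to ours is that of Busygin \cite{busygin}. He describes the faces of the simplex spanned by cliques as the equality set of a quadratic inequality, and finds the maximum cliques at the points of this set nearest the center. Counting a support by \eqref{CS} is also familiar from the rank-one form of the theta function of Lov\'asz \cite{lovasz}. Our contribution is the observation that this equality case alone proves both hardness results of \cite{lixia}.

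\section{Main results}
\label{sec:main}

We recall one classical fact, prove the main theorem, and then draw two corollaries. Graphs are simple and undirected, with vertex set $\{1,\dots,n\}$. A clique is a set of pairwise adjacent vertices, and a $k$-clique is a clique with $k$ elements. As in \cite{lixia}, both $\bm A$ and $R$ belong to the input.

\begin{lemma}[Karp \cite{karp}]
\label{lem:karp}
It is NP-complete to decide, for a graph $G$ on $n$ vertices and an integer $k$ with $1<k<n$, whether $G$ has a $k$-clique.
\end{lemma}

The condition $1<k<n$ removes only trivial instances.

\begin{theorem}
\label{thm:main}
\QM{} is NP-hard, even when $\bm A$ has entries in $\{0,1\}$ and $1/\sqrt n<R<1$.
\end{theorem}

\begin{proof}
Given $G$ and $k$ as in Lemma \ref{lem:karp}, put $R=1/\sqrt k$. Let $A_{ij}=1$ if $i$ and $j$ are equal or adjacent, and $A_{ij}=0$ otherwise. The feasible set is compact and contains every vector with $k$ entries equal to $1/k$ and the others zero, so the optimal value $v$ is attained. It suffices to show that $v\ge1$ if and only if $G$ has a $k$-clique.

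\textbf{Sufficiency:}
The vector equal to $1/k$ on a $k$-clique and zero elsewhere has objective value $k^2\cdot k^{-2}=1$.

\textbf{Necessity:}
Let $\vx$ be feasible with $\vx^\top\bm A\vx\ge1$, and let $S$ be its support. Comparing term by term,
\begin{equation}
\label{eq:chain}
    1\le\sum_{i,j\in S}A_{ij}x_ix_j\le\sum_{i,j\in S}|x_i||x_j|=\|\vx\|_1^2\le1 .
\end{equation}
Equality holds throughout, so $A_{ij}x_ix_j=|x_i||x_j|\ne0$ for all $i,j\in S$. Hence $S$ is a clique. By \eqref{CS}, $1=\|\vx\|_1^2\le |S|/k$, so $|S|\ge k$.
\end{proof}

\begin{corollary}
\label{cor:ineq}
\QMI{} is NP-hard under the same restrictions on $\bm A$ and $R$.
\end{corollary}

\begin{proof}
The proof above applies word for word, since its necessity part uses only $\|\vx\|_1\le1$ and $\|\vx\|_2\le R$.
\end{proof}

This completes the proof of both hardness results of \cite{lixia}. What follows is not needed for them.

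On the sphere, deleting the diagonal of $\bm A$ lowers the objective by exactly $R^2$. We therefore also recover the precise equivalence in \cite{lixia}: for the ordinary adjacency matrix, \QM{} has optimal value $1-R^2$ if and only if $G$ has a $k$-clique.

Our instances have $R^2$ rational. If $R$ itself must be rational, first add $k^2-k$ new vertices, each adjacent to all other vertices. The enlarged graph has a $k^2$-clique exactly when $G$ has a $k$-clique, and the radius becomes $1/k$.

Finally, the hardness does not depend on computing the optimal value exactly. In \cite{lixia} the Motzkin--Straus theorem separates the two cases by $1/(k(k-1))$. The present method gives a gap that is smaller but still inverse polynomial.

\begin{corollary}
\label{cor:gap}
For both \QM{} and \QMI, it is NP-hard to approximate the optimal value within additive error $1/(16n^4)$.
\end{corollary}

\begin{proof}
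Take the instance of Theorem \ref{thm:main} and put $\delta=1/(4kn)$. A $k$-clique gives $v\ge1$. Since $\delta^2>1/(16n^4)$, it suffices to show that $v\le1-2\delta^2$ when $G$ has no $k$-clique.

For a feasible $\vx$, let $T=\{i:|x_i|\ge\delta\}$. If $T$ is not a clique, then $A_{ij}=A_{ji}=0$ for two distinct $i,j\in T$, and the termwise comparison in \eqref{eq:chain} gives $\vx^\top\bm A\vx\le\|\vx\|_1^2-2\delta^2\le1-2\delta^2$. If $T$ is a clique, then $|T|\le k-1$. Applying \eqref{CS} to the entries indexed by $T$ gives
\[
    \vx^\top\bm A\vx\le\|\vx\|_1^2\le\|\vx\|_1\le\sqrt{\frac{k-1}{k}}+n\delta\le1-\frac1{2k}+\frac1{4k}\le1-2\delta^2. \qedhere
\]
\end{proof}

\section*{Data Availability}
This paper is theoretical and uses no data.

\end{document}
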